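# Flatness over Diverse Surrogates Is Equivalent to Adversarial Transferability: A Two-Sided Bound and Its Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong transfer-based attacks place an adversarial example (AE) in a flat region of each of $K$ surrogate models. The known guarantee for this strategy adds to the flat loss a model discrepancy $D$ and a term of order $\sqrt{d/K}$, where $d$ is the input dimension. It is vacuous when $K\ll d$, and flatness does nothing in it to reduce the cost of $D$. We prove a two-sided bound for surrogates whose randomness enters through Gaussian layers and decorrelates across nearby inputs. *(i)* If an AE is flat on a number of surrogates independent of $d$, then after random rounding it fails on only an $e^{-\Omega(d)}$ fraction of the surrogate distribution, and it transfers to every target distribution with $D=o(d)$. *(ii)* Conversely, a region that transfers to every target with $D\le d$ is flat on almost all the surrogates. No smoothness is assumed. We determine the optimal failure exponent as a function of $K$, and show that the guarantee fails when the surrogates share one reverse perturbation. The hypotheses are verified for finite deep networks with Gaussian weight noise, and for infinitely wide ReLU networks trained on arbitrary data of polynomial size. The main tool is a noise stability inequality for deep networks that loses nothing with depth.

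**Index Terms:** Black-box adversarial attack, adversarial transferability, flatness, model discrepancy, Gaussian noise stability.

## I. Introduction

An attacker who cannot inspect a deep network can still fool it with an adversarial example (AE) computed on other networks, called surrogates. Two devices reliably improve this transfer: attacking many diverse surrogates [6]–[8], and placing the AE in a flat region of their losses [2], [3]. The DRAP attack of Zheng et al. [1] combines them. Over inputs $\hat x\in\mathbb R^d$ within an $L_\infty$ budget $\gamma$, it minimizes

$$\hat R(\hat x)=\frac1K\sum_{k=1}^K\ \max_{\|\epsilon_k\|_\infty\le\rho}\ell(\hat x+\epsilon_k,w_k),\tag{1}$$

where a small loss $\ell$ means a successful attack. Each surrogate $w_k$ has its own reverse perturbation $\epsilon_k$. The earlier RAP objective [2], written $\hat R_{\rm sh}$, uses a single $\epsilon$ for all $k$.

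Existing theory does not account for the success of (1). For an AE with surrogate risk at most $r$, the KL form of the bound in [1] reads

$$R_{\mathcal T}(\hat x)\le \hat R_{\rm sh}(\hat x)+\frac{D}{c_1}+\frac{e^{c_1}-1-c_1}{c_1}\,r+\tilde O\Big(\sqrt{d/K}\Big).\tag{2}$$

Here $R_{\mathcal T}$ is the target risk, $D$ is the adversarial model discrepancy, $c_1>0$ is free, and the shared perturbation is measured in $L_2$. At the scale of the experiments ($d\ge1.5\cdot10^5$, $K=200$, $\gamma/\rho=8$), the last term exceeds 25 for a loss in $[0,1]$. The bound gives no reason to prefer (1) to RAP, and its discrepancy term is the same for flat and sharp AEs. Fan et al. [4] have even argued that flatness need not improve transfer. *Is flatness over diverse surrogates really what makes an AE transfer, and how many surrogates does it take?*

We answer both questions for a broad class of surrogate distributions, which we call diverse Gaussian cascades. We first bound the probability that a random deep network is fooled at many inputs at once (cf. Theorem 1). It follows that the worst loss of *one* surrogate over nearby *inputs* reveals the $e^{-\Theta(d)}$ tail of the loss over *models*. That tail determines the risk under model shift, so flatness and transferability bound each other (cf. Theorem 2). In particular, for a random rounding $v$ of $\hat x$, (2) is replaced by

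$$R_{\mathcal T}(v)\le\frac{\hat R(\hat x)}{1-\eta}+\frac{D+\log2}{c\,d},\qquad \eta=O\Big(\frac1K+\frac1d\Big),\tag{3}$$

where $c$ measures diversity (cf. Corollary 1). The dimension has moved to the denominator.

**Contributions**

- We prove that model-specific flatness on a constant number of surrogates is sufficient for transfer across discrepancy $o(d)$, and necessary for transfer across discrepancy $d$.
- We find the optimal failure exponent (cf. Theorem 3). For coherent Gaussian losses, the number of surrogates needed is of order $(\gamma/\rho)^2$ (cf. Theorem 4). Neither plain ensembles nor shared perturbations have such a guarantee (cf. Proposition 1).
- We verify the hypotheses for finite deep networks and for trained infinitely wide networks (cf. Propositions 2 and 3).

## II. Related Work

**Transferability bounds.** The closest work is [1], from which we take objective (1) and the discrepancy. Fan et al. [4] bound the change of loss between two models by first and second derivatives. Yao et al. [5] obtain a $K^{-1/2}$ bound that scales with a product of Frobenius norms. Liu et al. [6] derive an asymptotic $d/K$ rate. These results are one-sided, and none certifies a failure probability far below $1/K$.

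**Gaussian surrogates.** Gaussian distributions around trained weights are used directly in the Bayesian attack [7]. They are also the standard approximation [9] to the constant-rate SGD samples used in [1], [8].

**Flatness and rare events.** In sharpness-aware training, perturbations computed on smaller batches are observed to generalize better [10]. Per-sample perturbations give Wasserstein robustness when they act on the random sample itself [11]. In (1) they act on the input, whereas the randomness lies in the weights. Nemirovski and Shapiro [12] certify very small violation probabilities from few scenarios, using convexity and an inflated sampling distribution. Playing an exponential tail against a union bound over parameters is also the strategy of Bubeck and Sellke [13].

**Noise stability.** Borell's inequality [14] was extended to several sets by Isaksson and Mossel [15] and Neeman [16], and to matrix correlations between two vectors by Mossel and Neeman [17]. Our one-layer lemma combines these extensions with Slepian's comparison, using the heat-flow method of [16]–[18]. Iterating such a functional inequality is an idea from [19]. Here the iteration runs over the layers of a network, whose correlations are themselves random.

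## III. Preliminaries

### A. Transfer-Based Adversarial Attack

Fix a benign input $x\in\mathbb R^d$ and let $\hat{\mathcal X}=x+[-\gamma,\gamma]^d$. The loss $\ell(v,w)\in[0,1]$ measures how badly input $v$ fails to fool model $w$. The 0–1 loss equals 1 when the attack fails. Under the surrogate distribution $P_{\mathcal S}$ and the target distribution $P_{\mathcal T}$, the expected losses are $R_{\mathcal S}(v)$ and $R_{\mathcal T}(v)$. The surrogates $w_1,\dots,w_K$ are independent draws from $P_{\mathcal S}$.

Assume that $n=2\gamma/\rho\ge2$ is an integer. The grid $\mathcal G=x+\{-\gamma,-\gamma+\rho,\dots,\gamma\}^d$ cuts $\hat{\mathcal X}$ into $n^d$ cubes. A *cell* $C$ is the set of the $2^d$ corners of one cube. We write $C(\hat x)$ for a cell whose cube contains $\hat x$. The *flat loss* of a cell is

$$F(C,w)=\max_{v\in C}\ell(v,w).$$

All corners of $C(\hat x)$ lie within $\rho$ of $\hat x$, so $\frac1K\sum_kF(C(\hat x),w_k)\le\hat R(\hat x)$. *Random rounding* replaces $\hat x$ by a uniform corner of $C(\hat x)$. The result stays within the budget.

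### B. Adversarial Model Discrepancy

We use the KL discrepancy of [1], taken over the grid:

$$D=D(P_{\mathcal T}\|P_{\mathcal S})=\max_{v\in\mathcal G}D_v,\qquad D_v=\sup_{\lambda\in\mathbb R}\Big\{\lambda R_{\mathcal T}(v)-\log\mathbb E_{P_{\mathcal S}}e^{\lambda\ell(v,w)}\Big\}.\tag{4}$$

By the Donsker–Varadhan inequality, $D\le{\rm KL}(P_{\mathcal T}\|P_{\mathcal S})$. Since $D$ depends only on losses, the target may have any architecture.

### C. Gaussian Noise Stability

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $r\in[0,1)$, put $Y_i=\sqrt r\,g_0+\sqrt{1-r}\,g_i$ with independent standard normals $g_0,\dots,g_M$. Define

$$J_r(p_1,\dots,p_M)=\Pr\big[\Phi(Y_i)\le p_i\text{ for all }i\big].\tag{5}$$

Each $\Phi(Y_i)$ is uniform on $[0,1]$. Hence $J_r$ is nondecreasing, is 1-Lipschitz in the $L_1$ norm, and equals $\prod_ip_i$ on $\{0,1\}^M$.

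## IV. A Two-Sided Guarantee on Adversarial Transferability

We first describe the surrogate distributions and prove a comparison inequality for them. We then state the main bound and show that it is optimal. All proofs are in Appendix A.

### A. Formalizing Diverse Surrogates

**Definition 1 (Gaussian cascade).** $P_{\mathcal S}$ is a *Gaussian cascade* if there are a filtration $\mathcal F_0\subset\dots\subset\mathcal F_L$ with $\mathcal F_0$ trivial, and $\mathcal F_l$-measurable vectors $Z_l(v)\in\mathbb R^{N_l}$ for $v\in\mathcal G$, such that:

1. Given $\mathcal F_{l-1}$, the family $(Z_l(v))_v$ is jointly Gaussian, and each $Z_l(v)$ is standard normal.
2. $\ell(v,w)=\Psi_v(Z_1(v),\dots,Z_L(v))$ for deterministic measurable functions $\Psi_v$.

The correlation of two inputs at layer $l$ is $c_l(v,v')=\|\mathbb E[Z_l(v)Z_l(v')^\top\mid\mathcal F_{l-1}]\|_{\rm op}$.

Two examples motivate the definition.

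- *Networks with Gaussian layers.* Let a forward pass apply each matrix $W_l=\bar W_l+A_lG_lB_l$ once, to a feature vector $\phi_l(v)$ with $B_l\phi_l(v)\ne0$. The $G_l$ are independent standard Gaussian matrices, and $\bar W_l,A_l,B_l$ are fixed. Any deterministic computation may come between these layers. Take $Z_l(v)=G_lB_l\phi_l(v)/\|B_l\phi_l(v)\|$. Then $c_l(v,v')$ is the absolute cosine between $B_l\phi_l(v)$ and $B_l\phi_l(v')$.
- *Gaussian logits.* Any architecture linearized in Gaussian weights is a cascade with $L=1$. So is an infinitely wide network trained by gradient flow on the squared loss in the kernel regime.

**Definition 2 (Diversity).** Let $\kappa\in(0,1)$ and $h>0$. A cascade is *$(\kappa,h)$-diverse* if each cell $C$ carries a deterministic, reflexive and symmetric relation, called *nearness*, such that:

1. Each corner is near at most a fraction $e^{-hd}$ of the corners.
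2. With probability at least $1-e^{-d}$, we have $c_l(v,v')\le1-\kappa$ for all $l$ and all $v,v'\in C$ that are not near. We call this event $S_C$.

For example, declare two corners near when they differ in fewer than $d/4$ coordinates. Hoeffding's inequality then gives $h=1/8$. Reflexivity forces $h\le\log2$.

Definition 2 asks that the surrogates disagree *in different ways at different inputs*. Some such condition is needed: if the loss does not depend on $v$, flatness says nothing more than ordinary success. From now on we assume $hd\ge16$ and write

$$\tau=\kappa hd/16.$$

### B. A Comparison Inequality for Deep Networks

**Theorem 1 (Cascade inequality).** In a Gaussian cascade, let $v_1,\dots,v_M$ be grid points, and let $A_i$ be an event determined by $Z_1(v_i),\dots,Z_L(v_i)$. Let $r\in[0,1)$, and let $S$ be the event that $c_l(v_i,v_j)\le r$ for all $l$ and all $i\ne j$. Then

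$$\Pr[S\cap A_1\cap\dots\cap A_M]\le J_r\big(\Pr[A_1],\dots,\Pr[A_M]\big).$$

Equality holds when $L=1$, $Z_1(v_i)=Y_i$, and each $A_i$ is a lower half-line. Thus no depth, width or nonlinearity makes simultaneous success more likely than it is for a single linear unit with correlation $r$.

### C. Flatness Is Equivalent to Transferability

**Definition 3 (Transfer risk).** For $s>0$, let $R^s(v)$ be the supremum of $R_{\mathcal T}(v)$ over all targets with $D\le s$. The *transfer risk* $\mathcal R_s(C)$ is the least $u\ge0$ such that $R^s(v)\le u$ for all but at most a fraction $e^{-s}$ of the corners of $C$.

This quantity is nondecreasing in $s$. Since $e^{-d}<2^{-d}$, we have $\mathcal R_d(C)=\max_{v\in C}R^d(v)$.

**Theorem 2 (Two-sided transferability bound).** Let $P_{\mathcal S}$ be a $(\kappa,h)$-diverse Gaussian cascade, let $0<\delta<1$, and put

$$\eta=\frac{16\log n}{\kappa hK}+\frac{\log3+K^{-1}\log(1/\delta)}{\tau}.\tag{6}$$

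With probability at least $1-\delta$, for every cell $C$, all but at most $\eta K$ of the surrogates satisfy

$$\sup_{s>0}\Big\{\mathcal R_s(C)-\frac{s+\log2}{\tau}\Big\}\ \le\ F(C,w_k)\ \le\ \mathcal R_d(C).\tag{7}$$

Fix $\kappa$, $h$ and $n$, and take $s=\varepsilon\tau$. Up to an error of about $\varepsilon$, the flat loss of a typical surrogate then lies between two transfer risks, both at a discrepancy proportional to $d$. The statement holds for all cells at once, so the attacker may choose the cell after inspecting the surrogates.

**Corollary 1 (Transferability bound for DRAP).** Suppose $\eta<1$. Each cell has a deterministic exceptional set containing less than a fraction $e^{-hd/2}$ of its corners, with the following property. With probability at least $1-\delta$, for every $\hat x\in\hat{\mathcal X}$, every nonexceptional $v\in C(\hat x)$ and every target distribution,

$$R_{\mathcal T}(v)\le\frac{\hat R(\hat x)}{1-\eta}+\frac{16\,(D_v+\log2)}{\kappa hd}.\tag{8}$$

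On the same event, for the 0–1 loss, if $F(C(\hat x),w_k)=0$ for more than $\eta K$ surrogates, then

$$R_{\mathcal S}(v)\le\Phi(-\sqrt{2\tau})\le e^{-\kappa hd/16}.\tag{9}$$

**Remark 1.** For a Gaussian logit, (9) says that its mean lies at least $\sqrt{\kappa hd/8}$ standard deviations past the decision boundary. Every model whose logit at $v$ is closer than this to the surrogate mean is fooled. Diversity sets the standard deviation, and flatness buys a margin of order $\sqrt d$ such units.

**Remark 2.** Only $D_v$ appears in (8). It can therefore be replaced by the localized discrepancy of [1], with localization radius equal to the right side of (8) at $D_v=0$.

### D. The Optimal Exponent

Inequality (9) gives a failure probability exponentially small in $d$. We now determine the best exponent. For the 0–1 loss, call a cell *commonly flat* if $F(C,w_k)=0$ for all $k$.

**Theorem 3 (Optimal exponent).** Fix $K$, $\kappa\in(0,1)$, $h\in(0,\log2)$ and $\beta>0$. Let the attacker search a family $\mathcal C_d$ of $e^{(\beta+o(1))d}$ cells, and put

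$$E=\Big(\sqrt{\kappa h}-\sqrt{(1-\kappa)\beta/K}\Big)_+^2.\tag{10}$$

Consider $(\kappa,h)$-diverse cascades with the 0–1 loss and $\Pr[S_C]=1$ for all $C$. Fix $\varepsilon>0$ and let $d\to\infty$.

(a) For every sequence of such cascades, with probability tending to one, each commonly flat cell in $\mathcal C_d$ has $R_{\mathcal S}(v)\le e^{-(E-\varepsilon)d}$ at all but an exponentially small fraction of its corners.

(b) Suppose the cells of $\mathcal C_d$ are pairwise disjoint. There are such cascades with $R_{\mathcal S}\ge e^{-(E+\varepsilon)d}$ on the whole grid for which, with probability tending to one, some cell of $\mathcal C_d$ is commonly flat. If $K<(1-\kappa)\beta/(\kappa h)$, one can even have $R_{\mathcal S}\to1$ on the whole grid.

The full grid has $\beta=\log n$ and contains $\lceil n/2\rceil^d$ disjoint cells. For $n\ge3$ and $\kappa\le1/2$, both the exponent $\kappa hd$ and the ensemble size $\log n/(\kappa h)$ in Corollary 1 are therefore optimal up to absolute constants.

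### E. A Square-Root Law for Gaussian Losses

The extremal surrogates of Theorem 3 are independent from cell to cell. Fewer surrogates suffice when the randomness varies coherently across the budget.

**Theorem 4 (Square-root law).** Let $\ell(v,w)=\psi_v(Y(v))$, where each $\psi_v$ is nondecreasing and $Y$ is a centered Gaussian field of unit variance. Suppose this one-layer cascade is $(\kappa,h)$-diverse. Suppose also that any two corners of a cell have correlation at least $1-\Lambda\kappa$, where $1\le\Lambda\le2/\kappa$. Then Theorem 2 and its corollaries hold with

$$\eta=C_0\Big(\frac{\Lambda}{h}\cdot\frac{(\gamma/\rho)^2}{K}+\frac{1+K^{-1}\log(3/\delta)}{\tau}\Big),\tag{11}$$

where $C_0$ is an absolute constant.

The number of surrogates no longer depends on $\kappa$. The mean and variance of the logit are absorbed in $\psi_v$, so they may vary arbitrarily with the input.

### F. Comparison with Plain Ensembles and RAP

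**Proposition 1 (Model-specific perturbations are needed).** Each statement below holds for some diverse cascade with the 0–1 loss and with $\kappa,h$ independent of $d$.

(a) A fixed input fools all $K$ surrogates with probability at least $1/2$, yet a target with $D=\log(2K)$ has $R_{\mathcal T}\equiv1$.

(b) Let $p\in(0,1)$ and $K\ge3p^{-1}(d\log(n+1)+\log(1/\delta))$. With probability at least $1-\delta$, $\hat R_{\rm sh}\le2p$ everywhere, yet a target with $D=\log(1/p)$ has $R_{\mathcal T}\equiv1$.

(c) Fix $K$ and let $d\to\infty$. Then $R_{\mathcal S}\to1$ everywhere, yet with probability tending to one some $\hat x$ has $\hat R_{\rm sh}(\hat x)\le2(\rho/\gamma)^2$. If $K<(\gamma/\rho)^2$, then also $\hat R(\hat x)=0$. The surrogates here are linear and satisfy the hypotheses of Theorem 4 with $h=1/8$ and $\Lambda=16$.

By (a), success on a plain ensemble needs $e^{\Omega(d)}$ surrogates to certify what (9) certifies with a constant number. By (b) and (c), RAP does not satisfy (8), whether the surrogates are many or few. Part (c) also shows that the order $(\gamma/\rho)^2$ in Theorem 4 is optimal.

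## V. Attack Algorithm

### A. From the Equivalence to an Attack

Theorem 2 suggests two small changes to DRAP: a median in place of the mean, and a final rounding.

> **Algorithm 1: Rounded DRAP**
>
> 1. Draw $w_1,\dots,w_K$ from $P_{\mathcal S}$.
> 2. Find a cell $\hat C$ minimizing the median of $F(C,w_1),\dots,F(C,w_K)$.
> 3. Return a uniform corner $v$ of $\hat C$.

**Corollary 2 (Oracle inequality).** If $\eta<1/2$, then with probability at least $1-\delta-e^{-hd/2}$, the output satisfies, for every target distribution,

$$R_{\mathcal T}(v)\le\min_C\mathcal R_d(C)+\frac{D+\log2}{\tau}.$$

So if some cell works against all targets within discrepancy $d$, a constant number of surrogates yields an AE that works against all targets within discrepancy $o(d)$.

In the setting of Theorem 4, the smallest admissible radius is of order $\gamma/\sqrt K$. For $\gamma=4/255$, this is $0.63/255$ with the 40 samples per component used in [1], and $0.28/255$ with all 200. The radius used there is $0.5/255$. Since we do not track constants, the agreement is only suggestive.

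### B. Build a Diverse Surrogate Distribution

**Within-distribution diversity.** Two standard constructions satisfy Definition 2 with constants independent of $d$. In both we assume $\hat{\mathcal X}\subset(0,1]^d$.

**Proposition 2 (Finite networks with weight noise).** Let $a_0=v/\sqrt d$ and $a_l=\sigma(W_l(a_{l-1},1))\in\mathbb R^{N_l}$ for $1\le l\le L$, with hidden widths $N_1,\dots,N_{L-1}\ge d$. Let

$$W_l=\bar W_l+\nu G_l/\sqrt{N_l},\qquad\|\bar W_l\|_{\rm op}\le B,\qquad\nu>0.$$

Suppose the coordinatewise activation satisfies $\sigma(0)=0$ and $\alpha|z-z'|\le|\sigma(z)-\sigma(z')|\le|z-z'|$ for some $\alpha>0$, as leaky ReLU does. Then any loss of the output $a_L$ defines a $(\kappa,1/8)$-diverse cascade, with $\kappa>0$ depending only on $L,B,\nu,\alpha,\rho$.

The weights $\bar W_l$ may come from any training procedure, and the network is not linearized.

**Proposition 3 (Independently trained wide networks).** Take a fully connected, bias-free ReLU network of fixed depth and scalar output, in the infinite-width kernel limit [20], [21]. Train it by gradient flow on the squared loss, for any finite time, on any dataset of at most $d^p$ examples. For large $d$, its distribution over random initializations is a $(\kappa,h)$-diverse cascade, with $\kappa,h>0$ depending only on the depth, $p$ and $\rho$.

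In this case (9) says that an AE flat on a constant number of training runs fools, after rounding, all but an exponentially small fraction of future runs.

**Between-distribution diversity.** Let $P_{\mathcal S}$ be the uniform mixture of $(\kappa,h)$-diverse cascades $P_1,\dots,P_I$, and draw $K$ surrogates from each. Then (8) holds with $\hat R$ replaced by the largest of the $I$ component objectives. The probability $\delta$ and the exceptional fraction are multiplied by $I$ (Appendix A-C). By (4),

$$D(P_{\mathcal T}\|P_{\mathcal S})\le\log I+\min_iD(P_{\mathcal T}\|P_i).$$

Since $D$ is convex in $P_{\mathcal T}$, the guarantee covers every mixture of targets, each of which is close to some component.

## VI. Conclusion

For diverse Gaussian cascades, model-specific flatness and transfer under model shift are the same property, up to a constant factor in the size of the shift. A number of surrogates independent of the dimension detects this property, and the tolerated discrepancy grows linearly with the dimension.

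The results have limits. They concern independent surrogates and the exact inner maximum, or an upper bound on it. DRAP samples along an SGD trajectory and approximates the maximum by a few gradient steps, and we make no claim about the running time of Algorithm 1. Random convolutional filters are covered only through linearization. The constants in Propositions 2 and 3 are too small to give numerical certificates on ImageNet. Finally, the results say how much discrepancy an AE tolerates, but not how large the discrepancy between two given architectures is.

## Appendix A. Proofs

### A. Technical Lemmas

We use the following standard facts [23], [24]. All Gaussian processes in this list are centered.

- **(F1)** For $m\ge0$, $\varphi(m)/(1+m)\le\Phi(-m)\le\frac12e^{-m^2/2}$.
- **(F2)** The supremum of a Gaussian process with variances at most $b^2$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2b^2)}$. The same bound holds for the lower tail.
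- **(F3)** (Sudakov–Fernique) If $\mathbb E(X_i-X_j)^2\le\mathbb E(X'_i-X'_j)^2$ for all $i,j$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- **(F4)** (Dudley) $\mathbb E\sup X=O\big(\int_0^\infty\sqrt{\log\mathcal N(u)}\,du\big)$, where $\mathcal N(u)$ is the covering number in the $L^2$ metric of $X$.
- **(F5)** If two subsets of $\{\pm1\}^d$ are at Hamming distance at least $\varepsilon d$, the product of their densities is at most $e^{-\varepsilon^2d}$.

**Lemma 1 (One layer).** Let $Z_1,\dots,Z_M$ be jointly Gaussian, each standard normal in $\mathbb R^N$. Suppose $Q_{ij}=\mathbb EZ_iZ_j^\top$ satisfies $\|Q_{ij}\|_{\rm op}\le r<1$ for $i\ne j$. Then for measurable $f_i:\mathbb R^N\to[0,1]$,

$$\mathbb EJ_r\big(f_1(Z_1),\dots,f_M(Z_M)\big)\le J_r\big(\mathbb Ef_1(Z_1),\dots,\mathbb Ef_M(Z_M)\big).$$

*Proof.* Write $J=J_r$. Since $J$ is Lipschitz, approximation in $L^1$ lets us assume that each $f_i$ is smooth, has bounded derivatives, and takes values in a compact subinterval of $(0,1)$.

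Let $\Gamma(q)=\Pr[Y_i\le q_i\ \forall i]=J(\Phi(q_1),\dots,\Phi(q_M))$. Subscripts on $\Gamma$ and $J$ denote partial derivatives. The vector $(Y_j-rY_i)_{j\ne i}$ is independent of $Y_i$, so

$$\Gamma_i(q)=\varphi(q_i)\Pr[Y_j-rY_i\le q_j-rq_i\ \ \forall j\ne i].$$

Differentiating gives $\Gamma_{ij}\ge0$ for $j\ne i$, and $\Gamma_{ii}=-q_i\Gamma_i-r\sum_{j\ne i}\Gamma_{ij}$. By the chain rule,

$$\varphi(q_i)\varphi(q_j)J_{ij}=\Gamma_{ij}\quad(i\ne j),\qquad\varphi(q_i)^2J_{ii}=-r\sum_{j\ne i}\Gamma_{ij}.\tag{A.1}$$

Let $(B_1(s),\dots,B_M(s))_{0\le s\le1}$ be a Brownian motion whose value at time 1 has the law of $(Z_1,\dots,Z_M)$. Consider the martingales $m_i(s)=\mathbb E[f_i(B_i(1))\mid B_i(s)]$. With $q_i=\Phi^{-1}(m_i)$, we can write $dm_i=\varphi(q_i)\langle a_i,dB_i\rangle$ for bounded adapted vectors $a_i$. By Itô's formula and (A.1), the drift of $J(m(s))$ is

$$\frac12\sum_{i\ne j}\Gamma_{ij}\Big(a_i^\top Q_{ij}a_j-\frac r2\|a_i\|^2-\frac r2\|a_j\|^2\Big)\le0.$$

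Hence $\mathbb EJ(m(1))\le J(m(0))$. ∎

Throughout the rest of the appendix, put

$$H=hd/2\ge8,\qquad t=\sqrt{\kappa H}/2,\qquad\text{so that }\ \tau=t^2/2=\kappa H/8.$$

**Lemma 2 (Lower tail).** Let $Y_1,\dots,Y_M$ be as in (5), with $r=1-\kappa$. For all real $m$ and $z$,

$$\Pr[\max_iY_i\le z]\le e^{-M\Phi(-m)}+\Phi\Big(\frac{z-\sqrt\kappa\,m}{\sqrt{1-\kappa}}\Big).\tag{A.2}$$

If $M\ge e^H$, then $\Pr[\max_iY_i\le t]\le e^{-\tau}$ and $\mathbb E\max_{1\le i\le M}g_i\ge0.9\sqrt H$.

*Proof.* If $\max_iY_i\le z$, then either $\max_{i\ge1}g_i\le m$ or $\sqrt{1-\kappa}\,g_0\le z-\sqrt\kappa\,m$. This gives (A.2).

Take $m=\sqrt H$ and $z=t$. By (F1) and $H\ge8$,

$$M\Phi(-m)\ge\frac{e^{H/2}}{\sqrt{2\pi}\,(1+\sqrt H)}\ge\frac H2+1.$$

So the first term of (A.2) is at most $\frac12e^{-\tau}$. The second is at most $\Phi(-t)\le\frac12e^{-\tau}$.

Finally, $\max_{i\ge1}g_i>\sqrt H$ with probability at least $1-e^{-5}$, and the negative part of this maximum has mean at most $2^{1-M}$. This gives the last claim. ∎

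**Lemma 3 (Counting).** Suppose each cell is assigned $K$ independent events, each of probability at most $2e^{-\lambda}$, where $\lambda>0$. With probability at least $1-\delta$, in every cell at most $(d\log n+K\log3+\log(1/\delta))/\lambda$ of the events occur.

*Proof.* The number $X$ of events occurring in one cell satisfies $\mathbb Ee^{\lambda X}\le3^K$. Apply Markov's inequality and sum over the $n^d$ cells. ∎

**Lemma 4 (Angles).** If $\|a\|,\|a'\|\le b$, the cosine $c$ between $(a,1)$ and $(a',1)$ satisfies

$$1-|c|\ge\frac{\|a-a'\|^2}{2(1+b^2)^2}.$$

*Proof.* We have $1-|c|\ge(1-c^2)/2$. Moreover,

$$(1+\|a\|^2)(1+\|a'\|^2)(1-c^2)=\|a-a'\|^2+\|a\|^2\|a'\|^2-\langle a,a'\rangle^2\ge\|a-a'\|^2.\qquad∎$$

### B. Proof of Theorem 1

Let $p_l^i=\Pr[A_i\mid\mathcal F_l]$ and $p_l=(p_l^1,\dots,p_l^M)$. Each $Z_{l+1}(v_i)$ is standard normal given $\mathcal F_l$. Backward induction therefore shows that $p_l^i$ is a deterministic function of $Z_1(v_i),\dots,Z_l(v_i)$. Given $\mathcal F_{l-1}$, it is a function of $Z_l(v_i)$ alone, with mean $p_{l-1}^i$.

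Let $S_l$ be the event that the correlation bound holds at layers $1,\dots,l$, with $S_0$ the sure event. Then $S_l\in\mathcal F_{l-1}$ and $S_l\subset S_{l-1}$. Applying Lemma 1 conditionally on $\mathcal F_{l-1}$ gives

$$\mathbb E[\mathbf 1_{S_l}J_r(p_l)]\le\mathbb E[\mathbf 1_{S_l}J_r(p_{l-1})]\le\mathbb E[\mathbf 1_{S_{l-1}}J_r(p_{l-1})].$$

Iterating yields $\mathbb E[\mathbf 1_SJ_r(p_L)]\le J_r(p_0)$. Since $p_L^i=\mathbf 1_{A_i}$, we have $J_r(p_L)=\prod_i\mathbf 1_{A_i}$. ∎

### C. Proof of Theorem 2 and Its Corollaries

*Step 1: a deterministic level for each cell.* For $v\in\mathcal G$, let

$$q_v=\max\{u\in[0,1]:P_{\mathcal S}[\ell(v,w)\ge u]\ge\Phi(-t)\}.$$

The maximum exists by left continuity, and $P_{\mathcal S}[\ell(v,w)>q_v]\le\Phi(-t)$.

Let $u_C$ be the $\lceil e^{-H}2^d\rceil$-th largest value of $q_v$ on $C$. Call $v\in C$ *exceptional* if $q_v>u_C$. Less than a fraction $e^{-H}$ of the corners are exceptional, and at least a fraction $e^{-H}$ have $q_v\ge u_C$.

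*Step 2: the level controls every target.* For a nonexceptional corner $v$,

$$P_{\mathcal S}[\ell(v,w)>u_C]\le\Phi(-t),\qquad\mathbb E_{P_{\mathcal S}}e^{\tau\ell(v,w)}\le e^{\tau u_C}+e^\tau\Phi(-t)\le2e^{\tau u_C}.\tag{A.3}$$

Taking $\lambda=\tau$ in (4) gives, for every target,

$$R_{\mathcal T}(v)\le u_C+(D_v+\log2)/\tau.\tag{A.4}$$

Hence $\mathcal R_s(C)\le u_C+(s+\log2)/\tau$ for $s\le H$. For $s>H$ this inequality is trivial, because $H\ge\tau$ and the loss is at most 1. So the left side of (7) is at most $u_C$.

*Step 3: the flat loss is rarely below the level.* Among the corners with $q_v\ge u_C$, repeatedly choose one and discard those near it. Each choice removes at most a fraction $e^{-2H}$ of $C$. We obtain a deterministic set $B_C$ of at least $e^H$ corners, no two of which are near.

For $v\in B_C$, the event $\{\ell(v,w)<u_C\}$ has probability at most $\Phi(t)$. Theorem 1 and Lemma 2 give

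$$\Pr\big[S_C\cap\{F(C,w)<u_C\}\big]\le J_{1-\kappa}(\Phi(t),\dots,\Phi(t))\le e^{-\tau}.$$

Thus $\Pr[F(C,w)<u_C]\le e^{-\tau}+e^{-d}$.

*Step 4: the flat loss is rarely above the transfer risk.* Suppose $P_{\mathcal S}[\ell(v,w)>\mathcal R_d(C)]\ge e^{-d}$ for some $v\in C$. Condition $P_{\mathcal S}$ on this event. The resulting target has $D\le{\rm KL}\le d$ and $R_{\mathcal T}(v)>\mathcal R_d(C)$, which contradicts $\mathcal R_d(C)\ge R^d(v)$. Summing over the corners gives

$$\Pr[F(C,w)>\mathcal R_d(C)]\le2^de^{-d}\le e^{-0.3d}.\tag{A.5}$$

*Step 5: all cells at once.* Since $h\le\log2$, we have $\tau\le0.05d$ and $d\ge23$. Hence $e^{-d}+e^{-0.3d}\le e^{-\tau}$. Apply Lemma 3 with $\lambda=\tau$. With probability at least $1-\delta$,

$$\text{for every }C,\qquad u_C\le F(C,w_k)\le\mathcal R_d(C)\ \text{ for all but at most }\eta K\text{ indices }k.\tag{A.6}$$

Together with Step 2, this proves Theorem 2. ∎

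*Proof of Corollary 1.* By (A.6), $(1-\eta)u_{C(\hat x)}\le\hat R(\hat x)$. Then (A.4) gives (8). If more than $\eta K$ flat losses vanish, (A.6) forces $u_{C(\hat x)}=0$, and (A.3) gives (9). ∎

For a mixture, apply (A.6) to each component. If $v$ is nonexceptional for all components, averaging their moment bounds (A.3) gives the same bound with the largest of their levels. Then (A.4) follows as before.

*Proof of Corollary 2.* On the event (A.6), the median flat loss of each cell $C$ lies in $[u_C,\mathcal R_d(C)]$. Hence $u_{\hat C}\le\min_C\mathcal R_d(C)$. The output is exceptional with probability less than $e^{-H}$, and otherwise (A.4) applies. ∎

### D. Proof of Theorem 3

*(a)* We may assume $\varepsilon<E$. Choose $\zeta\in(0,h/2)$ so small that

$$\sqrt{\kappa(h-2\zeta)}-\sqrt{E-\varepsilon}>\sqrt{(1-\kappa)\beta/K}.\tag{A.7}$$

Put $z=\sqrt{2(E-\varepsilon)d}$ and $m=\sqrt{2(h-2\zeta)d}$. Call a cell *bad* if more than a fraction $e^{-\zeta d}$ of its corners have $R_{\mathcal S}(v)>e^{-(E-\varepsilon)d}$. At such a corner, the attack succeeds with probability at most $\Phi(z)$, by (F1).

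As in Step 3, a bad cell contains $M\ge e^{(h-\zeta)d}$ such corners, no two of which are near. By Theorem 1, the probability that its flat loss vanishes is at most the right side of (A.2).

The first term of (A.2) is doubly exponentially small, since $M\Phi(-m)\ge e^{\zeta d-o(d)}$. By (A.7), the second is at most $\frac12e^{-(\beta/K+\zeta')d}$ for some $\zeta'>0$. For large $d$, a bad cell is therefore commonly flat with probability at most $e^{-(\beta+K\zeta')d}$. Sum over $\mathcal C_d$.

*(b)* Let $d'=\lceil hd/\log2\rceil$, and call two corners near when their first $d'$ coordinates agree. For $v\in C\in\mathcal C_d$, put

$$Y(v)=\sqrt{1-\kappa}\,g_C+\sqrt\kappa\,g_{C,(v_1,\dots,v_{d'})},$$

where all the $g$'s are independent standard normals. At the remaining grid points, let $Y$ be independent standard normal. For real $\theta$, set $\ell(v,w)=\mathbf 1\{Y(v)>\theta\sqrt{2d}\}$. This is a $(\kappa,h)$-diverse cascade with $\Pr[S_C]=1$ and $R_{\mathcal S}\equiv\Phi(-\theta\sqrt{2d})$.

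Let $m=\sqrt{2d'\log2}$. By (F1), the $2^{d'}$ variables $g_{C,\cdot}$ are all at most $m$ with probability at least $1/2$. Hence, for $C\in\mathcal C_d$,

$$\Pr[F(C,w)=0]\ge\frac12\Phi\Big(\frac{\theta\sqrt{2d}-\sqrt\kappa\,m}{\sqrt{1-\kappa}}\Big)\ge\exp\Big(-\frac{(\sqrt{\kappa h}-\theta)_+^2}{1-\kappa}\,d-o(d)\Big).$$

Put $\theta_*=\sqrt{\kappa h}-\sqrt{(1-\kappa)\beta/K}$. If $\theta>\theta_*$, then $|\mathcal C_d|$ times the $K$-th power of this probability tends to infinity. The cells are independent, so one of them is commonly flat with probability tending to one.

Take $\theta=\sqrt{E+\varepsilon/2}$ for the first claim. For the second claim, $\theta_*<0$, and we take $\theta\in(\theta_*,0)$. ∎

### E. Proof of Theorem 4

It suffices to prove (A.6) with $\eta$ given by (11). Keep $u_C$ and $B_C$ from Appendix A-C, and let $Y_k$ now denote the field of surrogate $k$.

For $v\in B_C$, the set $\{y:\psi_v(y)\ge u_C\}$ is increasing and has Gaussian measure at least $\Phi(-t)$. It therefore contains $(t,\infty)$. Thus $F(C,w)<u_C$ implies $\max_{B_C}Y\le t$.

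Fix $v_C\in B_C$ and put $U_C=\max_{v\in B_C}(Y(v)-Y(v_C))$. A surrogate that violates the inequalities in (A.6) satisfies at least one of

$$\text{(i) }U_C\le1.4\,t,\qquad\text{(ii) }Y(v_C)\le-0.4\,t,\qquad\text{(iii) }F(C,w)>\mathcal R_d(C).$$

We bound the fraction of surrogates of each kind, uniformly in $C$, with failure probability $\delta/3$ each. Write $\omega=1+K^{-1}\log(3/\delta)$.

*(i)* Distinct points of $B_C$ satisfy $\mathbb E(Y(v)-Y(v'))^2\ge2\kappa$. By (F3) and Lemma 2, $\mathbb EU_C\ge0.9\sqrt{\kappa H}=1.8\,t$. The variables defining $U_C$ have variance at most $2\Lambda\kappa$. So (F2) gives

$$\Pr[U_C\le1.4\,t]\le e^{-H/(100\Lambda)}.$$

By Lemma 3 and $\Lambda/H\le1/(4\tau)$, the fraction is $O(\Lambda\log n/(hK)+\omega/\tau)$.

*(ii)* Let $\mathbf Y(v)=(Y_1(v),\dots,Y_K(v))$. The number of surrogates of this kind is at most $\max_{v\in\mathcal G}\|\mathbf Y(v)\|^2/(0.4t)^2$.

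For unit vectors $a\in\mathbb R^K$, compare the process $\langle a,\mathbf Y(v)\rangle$ with $\langle a,g\rangle+Y(v)$, where $g$ is an independent standard normal vector. If $c$ is the correlation of $Y(v)$ and $Y(v')$, their squared increments satisfy

$$2-2c\langle a,a'\rangle\le(2-2\langle a,a'\rangle)+(2-2c).$$

By (F3) and (F2), with probability at least $1-\delta/3$,

$$\max_v\|\mathbf Y(v)\|\le\sqrt K+\mathbb E\max_vY(v)+\sqrt{2\log(3/\delta)}.$$

Put $b=\sqrt{2\Lambda\kappa}$. Grid points at $L_\infty$ distance $j\rho$ are joined by $j$ steps, each within a cell. Their distance in the $L^2$ metric of $Y$ is therefore at most $jb$. So $\mathcal N(ub)\le(3n/u)^d$ for $0<u\le n$, and $\mathcal N(ub)=1$ for $u>n$.

By (F4), $\mathbb E\max_vY(v)=O(bn\sqrt d)$. The fraction is thus

$$O\Big(\frac{K+\Lambda\kappa n^2d+\log(3/\delta)}{K\tau}\Big)=O\Big(\frac{\Lambda n^2}{hK}+\frac\omega\tau\Big).$$

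*(iii)* By (A.5) and Lemma 3 with $\lambda=0.3d$, the fraction is $O(\log n/K+\omega/d)$.

Adding the three bounds and using $n=2\gamma/\rho$ gives (11). ∎

### F. Proof of Proposition 1

*(a), (b)* Let the losses at the grid points be independent Bernoulli$(p)$ variables, obtained by thresholding independent normals. Extend them to $\mathbb R^d$ by the nearest grid point. This cascade is $(\kappa,\log2)$-diverse for every $\kappa$. The target with $\ell\equiv1$ has

$$D=\sup_\lambda\{\lambda-\log(1-p+pe^\lambda)\}=\log(1/p).$$

For (a), take $p=1/(2K)$. For (b), the empirical mean at one grid point exceeds $2p$ with probability at most $e^{-Kp/3}$, by Chernoff's bound. Sum over the $(n+1)^d$ grid points.

*(c)* Put $\xi=(v-x)/(\gamma\sqrt d)$. With $(g_0,g)$ standard normal in $\mathbb R^{1+d}$, define

$$Y(v)=\frac{g_0+\langle g,\xi\rangle}{\sqrt{1+\|\xi\|^2}},\qquad\ell(v,w)=\mathbf 1\{Y(v)>-d^{1/4}\}.$$

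Then $R_{\mathcal S}\equiv\Phi(d^{1/4})\to1$.

On the grid, $\|\xi\|\le1$. Corners differing in at least $d/4$ coordinates have $\|\xi-\xi'\|^2\ge1/n^2$. Lemma 4 gives $\kappa=1/(8n^2)$ with $h=1/8$. Normalization is 1-Lipschitz outside the unit ball, so any two corners of a cell have correlation at least $1-\frac12\|\xi-\xi'\|^2\ge1-2/n^2$. Thus we may take $\Lambda=16$.

Let $g^k$ be the weight vector of surrogate $k$, and take $\hat x=x-\gamma\,{\rm sign}(\sum_kg^k)$. The following estimates hold in probability, by the law of large numbers:

$$\langle g^k,\hat x-x\rangle=-(1+o(1))\,\gamma d\sqrt{\tfrac2{\pi K}},\qquad\|g^k\|_1=(1+o(1))\,d\sqrt{\tfrac2\pi}.$$

Also, the Gram matrix of the $g^k$ is $d(I+o(1))$.

If $\|\epsilon\|_\infty\le\rho$, failure on surrogate $k$ at $\hat x+\epsilon$ therefore requires

$$\langle g^k,\epsilon\rangle\ge(1-o(1))\,\gamma d\sqrt{2/(\pi K)}.$$

Since $\sum_k\langle g^k,\epsilon\rangle^2\le(1+o(1))\rho^2d^2$, one shared $\epsilon$ achieves this for at most a fraction $(\pi/2+o(1))(\rho/\gamma)^2$ of the surrogates. Since $\langle g^k,\epsilon\rangle\le\rho\|g^k\|_1$, no $\epsilon$ achieves it when $K<(\gamma/\rho)^2$. ∎

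### G. Proof of Proposition 2

The network is a cascade with features $\phi_l=(a_{l-1},1)$. Fix a cell and a hidden layer $l$, and condition on the earlier layers. For a fixed vector $\phi\ne0$, any $A>1$ and any $\varepsilon>0$,

$$\Pr\big[\|W_l\phi\|>(B+\nu A)\|\phi\|\big]\le e^{-(A-1)^2N_l/2},\qquad\Pr\big[\|W_l\phi\|<\varepsilon\nu\|\phi\|\big]\le(\varepsilon\sqrt e)^{N_l}.$$

The first bound follows from (F2). The second is the volume of a ball of radius $\varepsilon\sqrt{N_l}$ times the maximal Gaussian density.

Choose $A$ and $\varepsilon$ so that $e^{-(A-1)^2/2}$ and $\varepsilon\sqrt e$ are at most $1/(8eL)$. Apply the first bound to the features of all corners, and the second to their pairwise differences. Since $N_l\ge d$, the total failure probability over the hidden layers is at most

$$2L\,4^d(8eL)^{-d}\le e^{-d}.$$

Outside this event, for every hidden layer and all corners $v,v'$,

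$$\|a_l(v)\|\le(B+\nu A)\sqrt{1+\|a_{l-1}(v)\|^2},$$

$$\|a_l(v)-a_l(v')\|\ge\alpha\varepsilon\nu\,\|a_{l-1}(v)-a_{l-1}(v')\|.$$

Initially $\|a_0\|\le1$, and $\|a_0(v)-a_0(v')\|\ge\rho/2$ when $v$ and $v'$ differ in at least $d/4$ coordinates. For all $l<L$, the norms are thus bounded above, and the distances of such pairs bounded below, by positive constants depending only on $L,B,\nu,\alpha,\rho$. Lemma 4 completes the proof. ∎

### H. Proof of Proposition 3

Let $X=(x_1,\dots,x_N)$ be the training inputs, with $N\le d^p$, and let $y$ be the labels. By [20], [21], the network trained for time $T$ is

$$f(v)=f_0(v)+b(v)^\top(y-f_0(X)),\qquad b(v)=\chi(\Theta_{XX})\Theta_{Xv},\qquad\chi(z)=\frac{1-e^{-Tz}}z.$$

Here $f_0$ is a centered Gaussian process with kernel $\Sigma$, and $\Theta$ is the tangent kernel. The difference $\Theta-\Sigma$ is positive semidefinite. On $[0,1]^d$ we have $\Theta(v,v)\le C_1$, where $C_1$ depends only on the depth.

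For ReLU networks, $\Sigma$ is an iterated arc-cosine kernel [22]. It has the feature map

$$v\mapsto\bigoplus_{j\ge0}\sqrt{\mu_j}\,\big(\|v\|/\sqrt d\big)^{1-j}\,\big(v/\sqrt d\big)^{\otimes j},\tag{A.8}$$

where the $\mu_j\ge0$ do not depend on $d$, and $\mu_j>0$ for every even $j$. Fix an even $j>\max(p,1)$.

*Variance.* The random part of $f(v)$ is $V(v)=f_0(v)-b(v)^\top f_0(X)$. Since $\Sigma\preceq\Theta$ and $0\le z\chi(z)\le1$ for $z\ge0$,

$${\rm Var}\,V(v)\le\Theta(v,v)-2b^\top\Theta_{Xv}+b^\top\Theta_{XX}b\le\Theta(v,v)\le C_1.$$

Let $Z_1(v)$ be $V(v)$ divided by its standard deviation. If the variance is zero, let $Z_1(v)$ be an independent standard normal. This defines a one-layer cascade.

*Correlation.* Fix a cell $C$ and a corner $v$. Let $\Pi$ be the orthogonal projection onto the span of $v^{\otimes j},x_1^{\otimes j},\dots,x_N^{\otimes j}$. For $v'\in C$, put

$$\Delta(v')=\big\|(I-\Pi)(v'/\sqrt d)^{\otimes j}\big\|\le1.$$

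Both $V(v)$ and $V(v')-f_0(v')$ lie in the $L^2$ span of $f_0(v)$ and $f_0(X)$. Keep only the $j$-th summand of (A.8), and use $\|v'\|\le\sqrt d$. This shows that $V(v')$ is at distance at least $\sqrt{\mu_j}\,\Delta(v')$ from every multiple of $V(v)$. Therefore

$$1-c_1(v,v')\ge\frac{\mu_j\Delta(v')^2}{2C_1}.\tag{A.9}$$

*Most corners have large $\Delta$.* Write $v'=z_C+(\rho/2)s$, where $z_C$ is the center of the cell and $s$ is uniform on $\{\pm1\}^d$. The $\binom dj$ Walsh coefficients of degree $j$ of $(v'/\sqrt d)^{\otimes j}$ are orthogonal tensors, each of squared norm $j!\,(\rho^2/4d)^j$. The rank of $\Pi$ is at most $N+1=o(d^j)$. With $\theta=(\rho/2)^j$, Parseval's identity gives, for large $d$,

$$\mathbb E\Delta^2\ge\Big(\binom dj-N-1\Big)\,j!\,\Big(\frac{\rho^2}{4d}\Big)^j\ge\frac{\theta^2}2.$$

So the set $\{\Delta\ge\theta/2\}$ has density at least $\theta^2/4$.

Next, $|\Delta(v')-\Delta(v'')|\le j\|v'-v''\|/\sqrt d$. The sets $\{\Delta\ge\theta/2\}$ and $\{\Delta\le\theta/4\}$ are thus at Hamming distance at least $\varepsilon d$, where $\varepsilon=\theta^2/(4j\rho)^2$. By (F5), the second set has density at most $4\theta^{-2}e^{-\varepsilon^2d}$, which is at most $e^{-\varepsilon^2d/2}$ for large $d$.

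Put $\kappa=\mu_j\theta^2/(32C_1)$ and $h=\varepsilon^2/2$, and call $v,v'$ near when $c_1(v,v')>1-\kappa$. This relation is deterministic, reflexive and symmetric. By (A.9), each corner is near at most a fraction $e^{-hd}$ of the corners. The event $S_C$ holds by the definition of nearness. ∎
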